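# Uniformly Contracting Sliding Foliations of Bounded Gain for Fully-actuated Mechanical Systems: a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In several tracking controllers for fully-actuated mechanical systems, the sliding manifolds are the leaves of a fixed foliation of the phase space, and the reference only selects a leaf. We determine where such a design is possible, assuming that the inertia metric is complete. The linearized sliding motion is required to be exponentially stable uniformly over all references, with a bounded rate of volume contraction (the total gain). Such a foliation exists if and only if the configuration manifold is bi-Lipschitz diffeomorphic to a quotient of a positively graded nilpotent Lie group by affine isometries preserving the grading. The closed examples are exactly the infra-nilmanifolds that admit an expanding map. On closed manifolds with non-contractible universal cover, such as $SO(3)$, the gain must grow with the speed. An Osgood integral decides which continuous, nondecreasing, at least linear growth laws suffice.

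*Keywords:* Trajectory tracking control, port-Hamiltonian systems, sliding manifold, contraction, foliation, nilpotent Lie group

## 1. Introduction

Sliding variables are a standard tool for trajectory tracking in mechanical systems. In the Euler–Lagrange setting, Slotine and Li (1987) drive $\dot q+\Lambda q$ to $\dot q_d+\Lambda q_d$, where $q_d$ is the reference and $\Lambda$ is a constant gain. Reyes-Báez, van der Schaft and Jayawardhana (2016) gave a port-Hamiltonian (pH) design and studied its contraction in the metric

$$\delta q^\top\Lambda\,\delta q+(\delta p+\Lambda\delta q)^\top M^{-1}(q)\,(\delta p+\Lambda\delta q).$$

This metric does not involve the reference. The directions orthogonal to the actuated ones are tangent to the manifolds $p+\Lambda q=\text{const}$, which foliate the phase space. For constant inertia $M$, the sliding manifold of that design is the leaf through the desired state. The design of Slotine and Li has the same property for any inertia, with leaves $\dot q+\Lambda q=\text{const}$.

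In these designs the sliding condition has locally the form $\phi(x)=\phi(x_d)$. It is therefore transitive, and several plants can be synchronized through differences of $\phi$, as in Chung and Slotine (2009). The example of Reyes-Báez et al. is a SCARA robot on $S^1\times S^1\times\mathbb R$. There $\Lambda q$ is not a function, yet the foliation is well defined. We ask which configuration manifolds carry such a foliation.

Tracking on general manifolds is treated in Bullo and Murray (1999). Sliding manifolds on Lie groups and other non-Euclidean spaces are constructed in Gómez-Cortés et al. (2019), Espíndola and Tang (2023) and Castaños (2025), and Kvalheim (2026) stabilizes the graph of a prescribed vector field. These works do not ask the manifolds of different references to form a foliation. The classical obstruction of Bhat and Bernstein (2000) concerns global convergence and excludes every closed manifold. Our stability requirement concerns only the linearization.

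In contraction-based design, Killing and integrability conditions appear as hypotheses on a given metric (Manchester and Slotine, 2017; Andrieu et al., 2018). To our knowledge, the configuration manifolds compatible with integrability have not been determined.

The closest results come from geometry. Gromov (1981) proved that a closed manifold with an expanding map is homeomorphic to an infra-nilmanifold. Siebert (1986) and Cowling et al. (2017) obtain a positive grading from a contracting automorphism, or from an exact dilation of a homogeneous metric space. Cornulier (2017) asks whether a coarse contraction of a nilpotent Lie group suffices. In our problem no self-map of the manifold, homogeneous metric or exact dilation is given.

In this paper we classify the complete configuration manifolds that carry a uniformly stable sliding foliation of bounded total gain. The classification is up to bi-Lipschitz diffeomorphism and characterizes the attainable pairs of rate and gain (Proposition 1). Among closed manifolds it leaves the infra-nilmanifolds with expanding maps. For these, the gain bound is automatic when the sliding variable is affine in the momentum (Proposition 2). On closed manifolds with non-contractible universal cover, we find how fast the gain must grow with the speed (Proposition 3).

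The proof first builds a Finsler norm that every sliding motion contracts. Very fast references then produce a transitive group of isometries, and a constant reference shows that this group has polynomial growth. Averaging one sliding motion over the group turns the gain into a derivation of a Lie algebra.

## 2. Preliminaries

Throughout, $Q$ is a connected smooth $n$-manifold without boundary, with universal cover $\widetilde Q$. The inertia $M$ is a complete Riemannian metric with norm $|\cdot|$. We identify $T^*Q$ with $TQ$ through $p=M(q)\dot q$.

### 2.1 Control design using sliding foliations

**Definition 1.** A *sliding foliation* is a smooth foliation of $T^*Q$ by $n$-dimensional leaves transverse to the fibres. A *sliding field* is a locally defined vector field on $Q$ whose graph is tangent to the leaves.

Exactly one germ of sliding field passes through each state. In coordinates, sliding fields are the solutions of an integrable system $\partial X/\partial q=A(q,X)$ with $A$ smooth. The foliation is *affine* if $A(q,v)$ is affine in $v$.

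A *reference* is a piecewise smooth curve $c:[0,T]\to Q$, of any duration and speed. Let $X_t$ be the sliding field with $X_t(c(t))=\dot c(t)$. The ideal sliding motion is $\dot q=X_t(q)$, and its linearization along $c$ is

$$\delta\dot q=A(c,\dot c)\,\delta q. \tag{1}$$

Denote the transition map of (1) by $\Phi_c:T_{c(0)}Q\to T_{c(T)}Q$.

**Definition 2.** A sliding foliation has *rate* $\lambda>0$ if, for some constant $C$,

$$\|\Phi_c\|\le Ce^{-\lambda T}\quad\text{for every reference } c. \tag{2}$$

It has *total gain at most* $\nu$ if

$$|\det\Phi_c|\ge e^{-\nu T}\quad\text{whenever } c(T)=c(0). \tag{3}$$

If both hold, it is a *$(\lambda,\nu)$-foliation*.

By rounding corners, it suffices to check (2) on smooth references and (3) on smooth periodic ones. Condition (3) holds if every sliding field has $\operatorname{div}X\ge-\nu$. For the leaves $\dot q+\Lambda q=\text{const}$, we have $\Phi_c=e^{-T\Lambda}$ and $\nu=\operatorname{tr}\Lambda$. The class of $(\lambda,\nu)$-foliations is preserved by bi-Lipschitz diffeomorphisms.

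**Remark 1.** The foliation requirement is essential. On any closed manifold, let $P$ be parallel transport from $q_d$ to a nearby point $q$. The manifolds $\dot q=P\dot q_d+\lambda\exp_q^{-1}q_d$ give the linearization $\nabla_t\delta q=-\lambda\delta q$, which satisfies (2) and (3). Our obstructions therefore concern this design structure, and do not exclude tracking by other means.

### 2.2 Finsler norms and isometry groups

Let $F$ be a continuous family of norms on the tangent spaces of a connected manifold, with unit balls $B_q$ and length distance $d_F$. Let $\mathrm{vol}$ be the density for which $\mathrm{vol}(B_q)=1$. Up to a constant factor, the *Binet–Legendre metric* $g$ is defined by its dual form

$$g^*(\theta,\theta)=\int_{B_q}\theta(\xi)^2\,d\mathrm{vol}(\xi). \tag{4}$$

**Theorem 1** (Matveev and Troyanov, 2017; Montgomery and Zippin, 1955, Ch. V). *If $F$ is locally Lipschitz, so is $g$. Every bijection preserving $d_F$ is then a $C^1$ diffeomorphism preserving $F$. These bijections form a Lie group in the compact-open topology, and its action is proper and jointly $C^1$.*

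**Theorem 2** (Guivarc'h, 1973; Greenleaf, 1969). *A compactly generated locally compact group of polynomial growth is amenable. Every jointly continuous affine action of it on a nonempty compact convex subset of a Fréchet space has a fixed point.*

### 2.3 Graded quotients

A *positive grading* of a real Lie algebra is a decomposition $\mathfrak n=\bigoplus_{r>0}\mathfrak n_r$ with $[\mathfrak n_r,\mathfrak n_s]\subset\mathfrak n_{r+s}$. Such an algebra is nilpotent. The *weights* are the real numbers $r$ with $\mathfrak n_r\ne0$. The map $\Lambda$ that multiplies $\mathfrak n_r$ by $r$ is a derivation.

**Definition 3.** Let $N$ be the simply connected Lie group of a positively graded algebra, and let $K$ be a compact group of automorphisms preserving each $\mathfrak n_r$. A *graded quotient* is a manifold $\Gamma\backslash N$, where $\Gamma\subset N\rtimes K$ is discrete and acts freely. It is equipped with any metric induced by an $(N\rtimes K)$-invariant Riemannian metric.

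All these metrics are uniformly equivalent. An *infra-nilmanifold* is a closed quotient of the same form, with $N$ simply connected and nilpotent, and no grading required.

**Theorem 3** (Deré, 2017, Theorems 2.2 and 3.1, building on Dekimpe and Deré, 2016). *An infra-nilmanifold admits an expanding map if and only if its Lie algebra has a positive grading. The grading can then be chosen invariant under the holonomy group, so that the manifold is a graded quotient.*

### 2.4 Mechanical port-Hamiltonian systems

The plant has state $x=(q,p)$, Hamiltonian $H=\frac12p^\top M^{-1}(q)p+V(q)$ and dynamics

$$\dot q=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial q}-D(q)\frac{\partial H}{\partial p}+G(q)u, \tag{5}$$

with $D\ge0$. Full actuation means that the force $Gu$ can be chosen freely. With $\nabla$ the Levi-Civita connection of $M$, (5) reads $M\nabla_t\dot q=-dV-D\dot q+Gu$.

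## 3. Sliding foliations for trajectory tracking

*Control objective:* Decide whether (5) has a $(\lambda,\nu)$-foliation. If it has one, make the leaf through the desired state attractive.

We begin with a construction on a graded quotient. Let $\psi_t$ be the automorphism of $N$ with differential $e^{-t\Lambda}$, and let $Y$ generate the flow $\psi_t$. Writing translations of tangent vectors as products, we have

$$Y(zq)=Y(z)q+zY(q). \tag{6}$$

Define

$$\phi(q,\dot q)=\big(\dot q-Y(q)\big)q^{-1}\in\mathfrak n. \tag{7}$$

Its level sets are the graphs of the fields $Y(q)+yq$, $y\in\mathfrak n$. These fields are group affine in the sense of Barrau and Bonnabel (2017). Given a smooth reference on $N$, put

$$v_r=Y(q)+\phi(q_d,\dot q_d)\,q,\qquad \sigma=p-M(q)v_r.$$

The main result says that this construction attains every possible rate and gain.

**Proposition 1.** *Consider (5) with complete inertia metric $M$, and let $\lambda,\nu>0$. Then,*

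1. *A $(\lambda,\nu)$-foliation exists if and only if there is a bi-Lipschitz diffeomorphism from $(Q,M)$ onto a graded quotient with all weights at least $\lambda$ and $\operatorname{tr}\Lambda\le\nu$. In that case (7) defines an affine one.*

2. *In that case, lift (5) to $\widetilde Q=N$ and apply*
$$Gu=dV+Dv_r+M\nabla_tv_r-k_d\,\sigma,\qquad k_d>\lambda. \tag{8}$$
*There is a constant $C'$, independent of the smooth reference and of the initial state, such that $E=d_M(q,q_d)+|M^{-1}\sigma|$ satisfies $E(t)\le C'e^{-\lambda t}E(0)$ for all $t\ge0$.*

*Proof of sufficiency in item 1.* By (6), left translation by $z$ changes $\phi$ into $\mathrm{Ad}_z\phi-Y(z)z^{-1}$. An element $k\in K$ preserves $Y$ and changes $\phi$ into $dk\,\phi$. Hence $\Gamma$ permutes the level sets, which descend to an affine sliding foliation.

If $\phi(q,\dot q)=\phi(q_d,\dot q_d)$, then (6) shows that $\tilde q=q_d^{-1}q$ obeys $\dot{\tilde q}=Y(\tilde q)$. Thus $\Phi_c=e^{-T\Lambda}$ in the left trivialization. Choose an invariant metric $g_0$ making the spaces $\mathfrak n_r$ orthogonal. Then (2) holds for $g_0$ with $C=1$. Since $\Gamma$ acts isometrically, $|\det\Phi_c|=e^{-T\operatorname{tr}\Lambda}$ on closed references. $\blacksquare$

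*Proof of item 2.* This is the usual Slotine–Li argument. The velocity error $s=M^{-1}\sigma$ satisfies $M\nabla_ts=-Ds-k_dMs$, so $|s(t)|\le e^{-k_dt}|s(0)|$. The sliding motion contracts $g_0$ at rate $\lambda$. Hence the upper Dini derivative of $d_{g_0}(q,q_d)$ is at most $-\lambda d_{g_0}(q,q_d)+|s|_{g_0}$. Integration gives the estimate, which also excludes finite escape time. $\blacksquare$

Necessity takes four lemmas. The first starts from the extremal norm used for switched linear systems (Barabanov, 1988).

**Lemma 1.** *Assume (2). There is a locally Lipschitz Finsler norm $F$ on $Q$ such that $F$ and its metric (4) are uniformly equivalent to $M$. With $J_c=\mathrm{vol}(\Phi_cB_{c(0)})$ and $\kappa=4^{n+1}$, every reference and every $\xi\neq0$ satisfy*

$$F(\Phi_c\xi)\le e^{-\lambda T}F(\xi),\qquad J_c^{\,\kappa}\le\frac{|\Phi_c\xi|_g^2}{|\xi|_g^2}\le J_c^{-\kappa}. \tag{9}$$

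*If (3) also holds, then $J_c\ge e^{-\nu T}$ for every reference, closed or not.*

*Proof:* For $\xi\in T_qQ$, set $F(\xi)=\sup e^{\lambda T}|\Phi_c\xi|$ over all references starting at $q$. This is a norm with $|\xi|\le F(\xi)\le C|\xi|$. Concatenation of references gives the first inequality in (9).

In a compact convex chart with Euclidean norm $\|\cdot\|$, the unit-speed segment from $q$ to $q'$ has $\Phi_c=I+O(\|q-q'\|)$. Therefore
$$F(q',\xi)\le F(q,\xi)+O(\|q-q'\|\,\|\xi\|).$$
By symmetry, $F$ is locally Lipschitz.

Let $F^*(\theta)=\max_{B_q}\theta$, attained at $\xi_0$. The set $\frac34\xi_0+\frac14B_q\subset B_q$ has volume $4^{-n}$, and $\theta\ge F^*(\theta)/2$ on it. Hence
$$\kappa^{-1}F^*(\theta)^2\le g^*(\theta,\theta)\le F^*(\theta)^2,$$
which gives the equivalence of $g$ and $M$.

Next, $\Phi_cB_{c(0)}\subset B_{c(T)}$, and the difference of these sets has volume $1-J_c$. A change of variables gives
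$$g^*(\Phi_c^*\theta,\Phi_c^*\theta)=J_c^{-1}\int_{\Phi_cB_{c(0)}}\theta^2\,d\mathrm{vol}.$$
This lies between $(1-\kappa(1-J_c))\,g^*(\theta,\theta)$ and $J_c^{-1}g^*(\theta,\theta)$. The quantity $J_c$ is multiplicative under concatenation. Cutting $c$ into ever shorter pieces therefore replaces the lower factor by $J_c^{\,\kappa}$. A map and its transpose have the same singular values, so (9) follows.

Finally, close $c$ by a reference $c'$ of duration $\varepsilon$. Under (3), $J_c\ge J_cJ_{c'}\ge e^{-\nu(T+\varepsilon)}$. Let $\varepsilon\to0$. $\blacksquare$

Lift the foliation, $F$ and $g$ to $\widetilde Q$, and fix a point $o\in\widetilde Q$. The next lemma shows that leaves cannot escape to infinite momentum. It allows a speed-dependent gain, for use in Proposition 3. Call $\omega$ a *growth law* if it is continuous and nondecreasing on $[0,\infty)$ and $\omega(v)\ge1+v$.

**Lemma 2.** *Assume (2). Suppose that every reference satisfies*

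$$J_c\ge\exp\Big(-\int_0^T\omega(|\dot c|)\,dt\Big), \tag{10}$$

*for a growth law with $\int_0^\infty dv/\omega(v)=\infty$. Then,*

1. *Every germ of sliding field extends to $\widetilde Q$.*
2. *For each reference $c$, the time-$T$ map $\varphi^c$ of $\dot q=X_t(q)$ is defined on $\widetilde Q$ and is $e^{-\lambda T}$-Lipschitz for $d_F$.*
3. *Under (3), which implies (10) with $\omega(v)=1+\nu+v$, the map $\varphi^c$ is a diffeomorphism. It is $e^{aT}$-bi-Lipschitz for $d_g$, where $a=\kappa\nu/2$, and its Jacobian for $\mathrm{vol}$ is at least $e^{-\nu T}$.*

*Proof:*

1. Work in a compact chart. Constants $b$ depend on the chart but not on the sliding field $X$. A short integral curve $c$ of $X$ is a reference, and $\Phi_c$ is the differential of the flow of $X$. Expand (9) and (10) to first order in $T$. Since $g$ is Lipschitz and $\omega(v)\ge v$, we obtain $|w^\top g\,\partial_wX|\le b\,\omega(|X|)$ for all Euclidean unit vectors $w$. After enlarging $b$, the covector $\beta=gX$ satisfies, almost everywhere on each line,
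$$\Big|\frac{d}{d\tau}\,w^\top\beta(q+\tau w)\Big|\le\hat\omega(\|\beta\|),\qquad \hat\omega(v)=b\,\omega(bv). \tag{11}$$

   Suppose $X$ is defined on the ball $\|q\|<r$, and let $m(s)=\max_{\|q\|\le s}\|\beta(q)\|$. Take $r/2\le\|q\|\le s<r$ and a segment, with direction $w$, from a point of the ball of radius $r/4$ to $q$. After the segment leaves the ball of radius $r/2$, the radius increases at speed at least $1/2$. By (11),
$$|w^\top\beta(q)|\le m(r/2)+2\int_{r/2}^s\hat\omega(m(\tau))\,d\tau.$$
These directions fill a spherical cap of angular radius at least $\arcsin\frac14$. One of them therefore has $|w^\top\beta(q)|\ge\|\beta(q)\|/4$, and so
$$m(s)\le4m(r/2)+8\int_{r/2}^s\hat\omega(m(\tau))\,d\tau.$$
Since $\int^\infty dv/\hat\omega=\infty$, comparison with $\dot m=8\hat\omega(m)$ bounds $m$ on $[0,r)$.

   The solutions of the radial equations $\frac{d}{d\tau}X(\tau w)=A(\tau w,X)w$ thus continue beyond $r$, uniformly in $w$. By Frobenius' theorem they still define a sliding field. Hence a germ extends to every ball centred at its base point and contained in the chart. It follows that each leaf is a covering of $\widetilde Q$, and therefore a global graph.

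2. A solution $q(\cdot)$ of $\dot q=X_t(q)$ is itself a reference. Because the sliding manifolds form a foliation, it selects the same fields $X_t$ as $c$. The differential of the flow along it is thus $\Phi_{q(\cdot)}$, and Lemma 1 applies along every solution.

   Join $c(0)$ to any point by a path of $F$-length $L$. As long as the solutions from an initial part of this path exist on $[0,T]$, they stay within distance $L$ of $c$. By completeness they stay in a fixed compact set. Continuous dependence then extends existence along the whole path. The Lipschitz bound follows from (9).

3. Now (9) gives $\|\Phi_c^{\pm1}\|_g\le e^{aT}$, so the same argument works backward in time. The Jacobian bound is the last assertion of Lemma 1. $\blacksquare$

Assume both (2) and (3) for the rest of the proof of Proposition 1. Let $\mathcal G$ be the isometry group of $(\widetilde Q,d_F)$. It contains the deck group $\Gamma$. By Theorem 1, it is a Lie group preserving $F$, $g$ and $\mathrm{vol}$.

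**Lemma 3.** *The group $\mathcal G$ is transitive and amenable. It contains every bijection that preserves $d_g$ and does not increase $d_F$.*

*Proof:* Let $\mathcal S$ be the semigroup of these bijections. Join two given points by references of duration $T\to0$. By Lemma 2 and the Arzelà–Ascoli theorem, a subsequence of the maps $\varphi^c$ converges together with their inverses. The limit lies in $\mathcal S$, so $\mathcal S$ is transitive.

Given $f\in\mathcal S$, choose $f'\in\mathcal S$ with $f'f(o)=o$. The $d_g$-isometries fixing $o$ form a compact group, so $(f'f)^{-1}$ is a limit of positive powers of $f'f$. Hence $f^{-1}=(f'f)^{-1}f'$ does not increase $d_F$ either, and $f\in\mathcal G$.

For the constant reference at $o$, the map $\varphi^c$ embeds the $d_F$-ball $B(o,e^{\lambda T})$ into $B(o,1)$. Its Jacobian is at least $e^{-\nu T}$. As in the volume argument for expanding maps (see Gromov, 1981), this gives
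$$\mathrm{vol}\,B(o,R)\le R^{\nu/\lambda}\,\mathrm{vol}\,B(o,1),\qquad R\ge1.$$
The compact neighbourhood $W=\{f:d_F(fo,o)\le1\}$ generates $\mathcal G$, and $W^jo\subset\overline B(o,j)$. The orbit map sends left Haar measure to a multiple of $\mathrm{vol}$. Thus $\mathcal G$ has polynomial growth, and Theorem 2 applies. $\blacksquare$

Let $K$ be the stabilizer of $o$, which is compact. The map $\mathcal G/K\to\widetilde Q$ is a $C^1$ homeomorphism. It has constant rank by equivariance, so it is a $C^1$ diffeomorphism. Give $\widetilde Q$ the smooth structure of $\mathcal G/K$. This leaves the $C^1$ structure unchanged and makes $g$ and $\mathrm{vol}$ smooth. We regard the Lie algebra $\mathfrak g$ of $\mathcal G$ as an algebra of smooth vector fields.

Sliding fields are now only known to be continuous, so we express contraction without differentiating them. For a locally Lipschitz function $\rho$ on $\widetilde Q\times\widetilde Q$, write
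$$X\rho(q,q')=d\rho_{(q,q')}\big(X(q),X(q')\big),$$
which is defined almost everywhere. Let $\mathcal V$ be the Fréchet space of continuous vector fields with locally uniform convergence. Let $\mathcal C\subset\mathcal V$ consist of the fields with

$$Xd_F\le-\lambda d_F,\qquad |Xd_g|\le a\,d_g,\qquad \int(X\eta-\nu\eta)\,d\mathrm{vol}\le0. \tag{12}$$

The first two conditions are required almost everywhere. The third is required for all compactly supported $C^1$ functions $\eta\ge0$, and is the weak form of $\operatorname{div}_{\mathrm{vol}}X\ge-\nu$.

For smooth $X$, an almost everywhere inequality $X\rho\le\alpha\rho$ implies that the time-$t$ flow multiplies $\rho$ by at most $e^{\alpha t}$. Indeed, by Fubini's theorem almost every orbit spends zero time in the exceptional set, and continuity covers the other orbits.

**Lemma 4.** *There is a smooth $K$-invariant field $Y\in\mathcal C$ with $Y(o)=0$ and $[Y,\mathfrak g]\subset\mathfrak g$.*

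*Proof:* The sliding field vanishing at $o$ belongs to $\mathcal C$: differentiate the bounds of Lemma 2 for the constant reference at $T=0$. The set $\mathcal C$ is closed and convex, is invariant under push-forward by $\mathcal G$, and satisfies $\mathcal C+\mathfrak g=\mathcal C$. We first show, in the spirit of Korn's inequality, that its image in $\mathcal V/\mathfrak g$ is compact. Let $U$ be a closed ball about $o$, and put $\|X\|_U=\max_U|X|_g$.

*(a) The fields with $|Xd_g|\le a\,d_g$ and $\|X\|_U\le b$ form a relatively compact set.* By the first variation formula, along every unit-speed $g$-geodesic $\gamma$,

$$\tau\mapsto g\big(X(\gamma(\tau)),\dot\gamma(\tau)\big)\quad\text{is $a$-Lipschitz}. \tag{13}$$

From any point, an open set of geodesic directions reaches the interior of $U$. Near that point there is therefore a continuous frame of unit vectors whose geodesics reach $U$ in bounded time. Then (13) bounds $X$ locally, uniformly over the family.

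For equicontinuity, work in a compact chart. Let $\delta=d_g(q,q')$ be small, let $w$ be a unit vector at $q$, and put $z=\exp_q(\sqrt\delta\,w)$. The short geodesics from $q$ and $q'$ to $z$ have length $O(\sqrt\delta)$. Their unit tangents differ by $O(\sqrt\delta)$ at both ends. Applying (13) to each gives $g_q(X(q)-X(q'),w)=O(\sqrt\delta)$, uniformly in $w$ and $X$. The Arzelà–Ascoli theorem proves (a).

*(b) The distance from $X$ to $\mathfrak g$ in $\|\cdot\|_U$ is bounded on $\mathcal C$.* Otherwise, after subtracting elements of $\mathfrak g$, there are $X_j\in\mathcal C$ with
$$b_j=\|X_j\|_U=\operatorname{dist}(X_j,\mathfrak g)\to\infty.$$
By (a), a subsequence of $X_j/b_j$ converges to a field $Z$ with
$$\operatorname{dist}(Z,\mathfrak g)=1,\qquad Zd_g=0,\qquad Zd_F\le0.$$
Near any point, choose nearby points $z_1,\dots,z_n$ such that the functions $d_g(z_i,\cdot)$ are smooth coordinates. The identities $Zd_g(z_i,q)=0$ express the components of $Z(q)$ as smooth functions of $q$. Hence $Z$ is a smooth Killing field of $g$, and so is complete. Its forward flow does not increase $d_F$. Lemma 3 gives $Z\in\mathfrak g$, a contradiction.

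*(c) Averaging.* By (a) and (b), the image of $\mathcal C$ in $\mathcal V/\mathfrak g$ is compact and convex. The action of $\mathcal G$ on it is affine and jointly continuous. Theorem 2 gives $Y\in\mathcal C$ such that
$$\zeta(f):=f_*Y-Y\in\mathfrak g\qquad\text{for all } f\in\mathcal G.$$
The map $f\mapsto(\zeta(f),f)$ is a continuous homomorphism into the Lie group $\mathfrak g\rtimes\mathcal G$, so it is smooth. The identity $Y(fo)=df(Y(o))-\zeta(f)(fo)$ shows that $Y$ is smooth. Differentiating $\zeta$ gives $[Y,\mathfrak g]\subset\mathfrak g$.

By transitivity, we can subtract an element of $\mathfrak g$ to get $Y(o)=0$. Then average over $K$. Both operations stay in the coset $Y+\mathfrak g\subset\mathcal C$. $\blacksquare$

*Proof of necessity in Proposition 1.* Let $L=-\partial Y/\partial q\,(o)$. By (12), the flow of $Y$ approaches $o$ at rate $\lambda$, so the eigenvalues of $L$ have real part at least $\lambda$. Also $\operatorname{tr}L=-\operatorname{div}_{\mathrm{vol}}Y(o)\le\nu$.

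The derivation $\mathrm{ad}_Y$ of $\mathfrak g$ vanishes on the Lie algebra $\mathfrak k$ of $K$. Since $[Y,\xi](o)=L\xi(o)$, it induces $L$ on $\mathfrak g/\mathfrak k=T_o\widetilde Q$. We now use the standard spectral splitting (compare Siebert, 1986). For $r>0$, let $\mathfrak n_r\subset\mathfrak g$ be the real sum of the generalized eigenspaces of $\mathrm{ad}_Y$ with real part $r$. Then
$$\mathfrak g=\mathfrak k\oplus\mathfrak n,\qquad \mathfrak n=\bigoplus_{r\ge\lambda}\mathfrak n_r,\qquad [\mathfrak n_r,\mathfrak n_s]\subset\mathfrak n_{r+s}.$$
The associated derivation has $\operatorname{tr}\Lambda=\operatorname{tr}L\le\nu$. The group $K$ preserves each $\mathfrak n_r$ because it preserves $Y$. Thus $\mathfrak n$ is an ideal. It is invariant under all of $\mathcal G$, which is generated by $K$ and the identity component.

Evaluation $\mathfrak n\to T_q\widetilde Q$ is bijective at $o$, and hence at every point. The simply connected group $N$ of $\mathfrak n$ therefore acts locally freely with open orbits. It acts transitively, and its orbit map is a covering of the simply connected manifold $\widetilde Q$. So $\widetilde Q=N$ and $\mathcal G=N\rtimes K$, and $g$ is an invariant metric.

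Since $\Gamma\subset\mathcal G$, we obtain a $C^1$ diffeomorphism from $Q$, with its original smooth structure, onto the graded quotient $\Gamma\backslash N$. It is bi-Lipschitz by Lemma 1. A sufficiently close smooth approximation in the strong $C^1$ topology is again a bi-Lipschitz diffeomorphism (Hirsch, 1976, Ch. 2). $\blacksquare$

**Remark 2.** Suppose a simply connected nilpotent Lie group with left-invariant metric $g$ has a smooth field $X$ with $-2\mu g\le\mathcal L_Xg\le-2\lambda g$. The flow of $X$ is complete and contracts to a point. The growth estimate, Lemma 4 and the argument above then apply with $F=|\cdot|_g$. The group is thus isometric to a positively graded one, and hence isomorphic to it (Wilson, 1982). This answers Cornulier's question for contractions generated by such fields. General coarse contractions are not covered.

On a closed manifold all metrics are uniformly equivalent, so the answer does not depend on the inertia.

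**Proposition 2.** *Let $Q$ be closed. The following are equivalent:*

1. *There is a $(\lambda,\nu)$-foliation for some $\lambda,\nu>0$.*
2. *There is an affine sliding foliation satisfying (2) for some $\lambda>0$.*
3. *$Q$ is diffeomorphic to an infra-nilmanifold that admits an expanding map.*

*Moreover, if a $(\lambda,\nu)$-foliation has $\nu<(n+1)\lambda$, then $Q$ admits a flat metric.*

*Proof:* Proposition 1 and Theorem 3 show that items 1 and 3 are equivalent and imply item 2.

Assume item 2. There are a one-form $\alpha$ and a function $\ell$ on $Q$ such that every sliding field has $\operatorname{div}_MX=\alpha(X)-\ell$. For a closed reference, Liouville's formula gives
$$\log|\det\Phi_c|=\oint_c\alpha-\int_0^T\ell(c(t))\,dt.$$
Applying (2) to the iterates of $c$ shows that the left side is nonpositive. Traversing the loop in either direction with $T\to0$ gives $\oint_c\alpha=0$. Hence (3) holds with $\nu=\max_Q\ell$.

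For the last claim, all eigenvalues of $\Lambda$ on $[\mathfrak n,\mathfrak n]$ are at least $2\lambda$. Thus $\nu\ge\lambda\,(n+\dim[\mathfrak n,\mathfrak n])$. If $\nu<(n+1)\lambda$, then $N$ is abelian and its invariant metric is flat. $\blacksquare$

We now let the gain depend on the speed. Say that a sliding foliation has *gain $O(\omega)$* if there is a constant $b$ with $-\operatorname{div}_MX\le b\,\omega(|X|)$ for all sliding fields.

**Proposition 3.** *Let $Q$ be closed, let $\lambda>0$, and let $\omega$ be a growth law. Then,*

1. *If $\int_0^\infty dv/\omega(v)<\infty$, there is a sliding foliation with rate $\lambda$ and gain $O(\omega)$.*
2. *If the integral diverges and $\widetilde Q$ is not contractible, there is none.*

*Proof:*

1. Write $\rho=d_M(z,\cdot)$. Choose $r_0$ below the injectivity radius so that $\frac12M\le\nabla^2(\rho^2/2)\le2M$ on $\{\rho<r_0\}$ for every $z$. By mollification, choose a smooth even function $\omega_0$, nondecreasing on $[0,\infty)$, with $1\le\omega_0\le\omega$ there and $I=\int_0^\infty dv/\omega_0<\infty$.

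   Take $k\ge\max(2\lambda,I/r_0)$, and solve $h'=k\,\omega_0(h)$ with $h(0)=0$. Then $h$ is an odd diffeomorphism from $(-r,r)$ onto $\mathbb R$, where $r=I/k\le r_0$, and it is convex on $[0,r)$. On $\{\rho<r\}$ define
$$X_z(q)=-h(\rho)\nabla\rho=\frac{h(\rho)}{\rho}\exp_q^{-1}z.$$
The map $(z,q)\mapsto X_z(q)$ is a diffeomorphism from $\{d_M(z,q)<r\}$ onto $TQ$. The graphs of the fields $X_z$ therefore form a sliding foliation.

   The symmetric tensor $-\nabla X_z$ has radial eigenvalue $h'$. Its other eigenvalues lie between $h/(2\rho)$ and $2h/\rho$. Convexity gives
$$k\le h/\rho\le h'\le k\,\omega(|X_z|).$$
Hence all eigenvalues lie in $[\lambda,\,2k\,\omega(|X_z|)]$. Since (1) reads $\nabla_t\delta q=\nabla_{\delta q}X_t$, this proves (2) with $C=1$ and the gain bound.

2. Suppose such a foliation exists. By Lemma 1 and compactness, $\log(\mathrm{vol}/\mathrm{vol}_M)$ is Lipschitz on $Q$. Liouville's formula and $\omega(v)\ge v$ then give (10) for a constant multiple of $\omega$. By Lemma 2, the sliding motion of a constant reference deforms every compact subset of $\widetilde Q$ into a coordinate ball. All homotopy groups of $\widetilde Q$ vanish, so it is contractible, a contradiction. $\blacksquare$

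## 4. Cases of study: SCARA robot, rigid body and Heisenberg manifold

For the SCARA robot, $Q=S^1\times S^1\times\mathbb R$ and $m_1I\le M(q)\le m_2I$. This is a graded quotient of $N=\mathbb R^3$, and (7) becomes $\phi=\dot q+\Lambda q$. Working on the cover amounts to using unwrapped joint angles.

If a free ball joint is added, $Q$ acquires a factor $SO(3)$ and its universal cover is not contractible. By Proposition 1, no $(\lambda,\nu)$-foliation exists for any complete inertia metric. For the rigid body alone, Proposition 3 applies. A uniformly stable sliding foliation on $SO(3)$ cannot have gain of order $(1+v)\log(e+v)$ in the angular speed $v$, but it can have gain of order $(1+v)\log^2(e+v)$.

For an example without a flat metric, take the Heisenberg group
$$(q_1,q_2,q_3)(q_1',q_2',q_3')=(q_1+q_1',\ q_2+q_2',\ q_3+q_3'+q_1q_2')$$
modulo its integer points, with weights $(\lambda,\lambda,2\lambda)$. Formula (7) gives
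$$\phi=\big(\dot q_1+\lambda q_1,\ \ \dot q_2+\lambda q_2,\ \ \dot q_3+2\lambda q_3-q_2(\dot q_1+\lambda q_1)\big).$$
The errors are
$$\tilde q_1=q_1-q_{d1},\qquad \tilde q_2=q_2-q_{d2},\qquad \tilde q_3=q_3-q_{d3}-q_{d1}\tilde q_2.$$
On the sliding manifold they satisfy exactly $\dot{\tilde q}=-\operatorname{diag}(\lambda,\lambda,2\lambda)\,\tilde q$, for every reference. Here $\nu=4\lambda$. Products with tori show that the constant $n+1$ in Proposition 2 is sharp for all $n\ge3$.

Among closed surfaces, Proposition 2 leaves only the torus and the Klein bottle. It excludes nilmanifolds without a positive grading, such as the example in Deré (2017). It also excludes the exotic tori of Farrell and Jones (1978), although these have expanding maps, because they are not diffeomorphic to infra-nilmanifolds.

## 5. Conclusions

For complete inertia metrics, uniformly stable sliding foliations of bounded total gain exist exactly on graded quotients of nilpotent Lie groups, up to bi-Lipschitz diffeomorphism. Every attainable rate and gain is attained by a sliding variable that is affine in the momentum, with a derivation as its gain matrix. On closed manifolds with non-contractible universal cover, a uniformly stable sliding foliation needs a gain that grows faster than linearly along some sequence of speeds, and the Osgood integral gives the threshold. The optimal gain growth on the remaining closed aspherical manifolds is left open.

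## References

Andrieu, V., Jayawardhana, B., and Tarbouriech, S. (2018). Some results on exponential synchronization of nonlinear systems. *IEEE Trans. Automat. Control*, 63. arXiv:1605.09679.

Barabanov, N.E. (1988). Lyapunov indicator of discrete inclusions, I. *Autom. Remote Control*, 49.

Barrau, A. and Bonnabel, S. (2017). The invariant extended Kalman filter as a stable observer. *IEEE Trans. Automat. Control*, 62.

Bhat, S.P. and Bernstein, D.S. (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems Control Lett.*, 39.

Bullo, F. and Murray, R.M. (1999). Tracking for fully actuated mechanical systems: a geometric framework. *Automatica*, 35.

Castaños, F. (2025). Sliding motions on systems with non-Euclidean state spaces: a differential-geometric perspective. arXiv:2504.19504.

Chung, S.-J. and Slotine, J.-J.E. (2009). Cooperative robot control and concurrent synchronization of Lagrangian systems. *IEEE Trans. Robotics*, 25.

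Cornulier, Y. (2017). On sublinear bilipschitz equivalence of groups. arXiv:1702.06618.

Cowling, M.G., Kivioja, V., Le Donne, E., Nicolussi Golo, S., and Ottazzi, A. (2017). From homogeneous metric spaces to Lie groups. arXiv:1705.09648.

Dekimpe, K. and Deré, J. (2016). Expanding maps and non-trivial self-covers on infra-nilmanifolds. *Topol. Methods Nonlinear Anal.*, 47. arXiv:1407.8106.

Deré, J. (2017). Gradings on Lie algebras with applications to infra-nilmanifolds. *Groups Geom. Dyn.*, 11. arXiv:1410.3713.

Espíndola, E. and Tang, Y. (2023). Geometric sliding mode control of mechanical systems on Lie groups. arXiv:2305.19530.

Farrell, F.T. and Jones, L.E. (1978). Examples of expanding endomorphisms on exotic tori. *Invent. Math.*, 45.

Gómez-Cortés, G.C., Castaños, F., and Dávila, J. (2019). Sliding motions on SO(3), sliding subgroups. arXiv:1905.05753.

Greenleaf, F.P. (1969). *Invariant Means on Topological Groups and Their Applications*. Van Nostrand.

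Gromov, M. (1981). Groups of polynomial growth and expanding maps. *Publ. Math. IHÉS*, 53.

Guivarc'h, Y. (1973). Croissance polynomiale et périodes des fonctions harmoniques. *Bull. Soc. Math. France*, 101.

Hirsch, M.W. (1976). *Differential Topology*. Springer.

Kvalheim, M.D. (2026). Stabilizability of first-order dynamics in second-order systems. arXiv:2604.10757.

Manchester, I.R. and Slotine, J.-J.E. (2017). Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design. *IEEE Trans. Automat. Control*, 62.

Matveev, V.S. and Troyanov, M. (2017). The Myers–Steenrod theorem for Finsler manifolds of low regularity. *Proc. Amer. Math. Soc.*, 145. arXiv:1605.03850.

Montgomery, D. and Zippin, L. (1955). *Topological Transformation Groups*. Interscience.

Reyes-Báez, R., van der Schaft, A., and Jayawardhana, B. (2016). Tracking control of fully-actuated mechanical port-Hamiltonian systems using sliding manifolds and contraction. arXiv preprint.

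Siebert, E. (1986). Contractive automorphisms on locally compact groups. *Math. Z.*, 191.

Slotine, J.-J.E. and Li, W. (1987). On the adaptive control of robot manipulators. *Int. J. Robotics Res.*, 6.

Wilson, E.N. (1982). Isometry groups on homogeneous nilmanifolds. *Geom. Dedicata*, 12.
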